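\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Ps}{P_{\mathsf{suc}}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Thresholds for Permutation Recovery from\\ Many Reads at Every Deletion Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNA storage system returns its strands unordered, each as several noisy reads. In the \emph{permutation recovery problem}, a strand consists of a known $n$-bit address and $L$ unknown, uniformly random data bits. Both parts are read $N$ times through a binary deletion channel, and every read must be assigned to its address. The sufficient condition of Singhvi et al.\ needs a deletion probability $p<0.175$, a data length $L>880n$ and, if all $2^n$ addresses are used, exponentially many reads per strand.

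We treat every fixed $p\in(0,1)$, with no limit on computation. For the full address set, with $L\sim\Delta n$ and $N=2^{\nu n+o(n)}$, we find the exact threshold $\Delta^*(p,\nu)$. Below it every decoder fails. Above it recovery succeeds once $N$ exceeds a quasipolynomial bound. The value $\Delta^*(p,0)$ tends to $1$ as $p\to0$ and has order $(1-p)^{-3}$ as $p\to1$. Along a set of $n$ of density one, $N$ also has a sharp threshold, within a factor $O(n)$ of the sample complexity of worst-case trace reconstruction.

For arbitrary address sets and $L=O(n)$, we find the threshold on $L$ up to $o(n)$ when $N$ is superpolynomial, subexponential, and large enough to separate the addresses.
\end{abstract}

\section{Introduction}

DNA can hold archival data at a very high density and for a very long time, and experiments starting with \cite{Church,Goldman} have shown that such data can be written and retrieved (see \cite{SH} for a survey). The data is synthesized as a large number of short \emph{strands}, which are kept together in a pool. Sequencing the pool produces several noisy copies of each strand, called \emph{reads}, in no particular order. Each strand therefore carries an \emph{address}. The address is corrupted along with the data, so finding the origin of each read is a decoding problem in its own right.

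One approach is to cluster the reads by similarity \cite{Organick,Rash}. In \cite{CW}, the error probability of optimal clustering is bounded for memoryless channels. In \cite{BCSS}, traces of random strings are clustered under insertions and deletions, for populations that are subexponential in the string length. Another approach uses only the addresses. This is the \emph{bee identification problem} \cite{TTV,TM}, which was extended to several reads per strand in \cite{CKVY}. In \cite{SBKY}, addresses and data were used together for the erasure channel.

In \cite{Source}, Singhvi, Gupta, Boruchovsky, Goldberg, Kiah and Yaakobi studied the combined approach for the deletion channel. Their main theorem says that all reads can be identified if the data length $L$ and the number $N$ of reads per strand exceed certain values $L_{\mathsf{Th}}$ and $N_{\mathsf{Th}}$. The proof shows that only one assignment is combinatorially consistent with the reads. It needs a deletion probability $p<0.175$ and gives $L_{\mathsf{Th}}>880n$, where $n$ is the address length. When all $2^n$ addresses are used, it gives $N_{\mathsf{Th}}\ge\frac12(1-p)^{-n}$. We derive these figures at the end of Section~\ref{sec:full}. We know of no later improvement, and of no converse that covers decoders which use the data.

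In this paper, we prove matching sufficient and necessary conditions for every fixed $p\in(0,1)$. They involve a family of Bhattacharyya exponents $\kappa_s=\kappa_s(p)>0$ of the deletion channel. For the full address set, with $L\sim\Delta n$ and $N=2^{\nu n+o(n)}$, the threshold on $\Delta$ is
\begin{equation}\label{eq:star}
\Delta^*(p,\nu)=\min_{0<s\le2}\frac{2+s\nu}{\kappa_s}-1 ,
\end{equation}
provided that there are enough reads to separate the addresses (Theorem~\ref{thm:full}). Quasipolynomially many reads are enough, polynomially many are not, and the threshold on $N$ is sharp along a set of $n$ of density one (Corollary~\ref{cor:full}). For example, at $p=0.01$ it suffices to have $L=2.17n$ and quasipolynomial $N$. For an arbitrary address set, we prove a finite-length error bound once $N$ exceeds a polynomial in $n+L$ (Theorem~\ref{thm:ach}). For $L=O(n)$ and subexponential $N$, our converse matches its condition on $L$ (Corollary~\ref{cor:general}).

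The main difficulty is that the receiver does not know the data. We show that, in these regimes, revealing the data would not change the threshold on $L$. The key step is a rigidity property of the deletion channel (Lemma~\ref{lem:rigid}): if two well-separated families of strands produce nearly the same mixture of reads, then a strand of one family is very close to a strand of the other. The bound does not depend on the sizes of the families.

Several ingredients come from earlier work. Our converse adapts the second-moment argument of Cullina, Mittal and Kiyavash for database alignment \cite{CMK}, and $\kappa_2$ is the rate of their cycle mutual information. The optimization over $s$ is the device behind Gallager's expurgated bound \cite{Gal65}, and typical random codes were studied for bee identification in \cite{TTV,TM}. We use the subword theorem of Chen et al.\ \cite{CDLSS}. Jeong and Pernice \cite{JP} proved that uniform inputs have a positive information rate for every $p<1$, and Sun \cite{Sun} proved that this rate has order $(1-p)^3$. Our lower bound on $\kappa_s$ is a large-deviation counterpart of their results. The recent bounds on trace reconstruction in \cite{BVW,OAI} are used only in Proposition~\ref{prop:reads} and Corollary~\ref{cor:full}.

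Our decoder is an exhaustive search, so we do not address the number of data comparisons, which \cite{Source} also studies. We also do not determine the threshold on $L$ for coded address sets with few reads. In that case only our converse applies.

\section{Problem Formulation}\label{sec:prob}

Fix $p\in(0,1)$ and put $q=1-p$. Constants may depend on $p$ unless they are called absolute. We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\Fr$ for the Frobenius norm. A \emph{trace} of a binary word $w$ is obtained by deleting each bit independently with probability $p$. Its law is denoted by $P_w$.

We use the model of \cite{Source}. The address set is $\cA=\{x_1,\dots,x_M\}\subseteq\{0,1\}^n$, with $M\ge2$. A \emph{strand} is a pair $c=(x,d)\in\cA\times\{0,1\}^L$, of total length $\ell=n+L$. A \emph{read} of $c$ is a pair of traces with law $P_c=P_x\otimes P_d$. In particular, the boundary between address and data is visible. The stored strands are $c_i=(x_i,d_i)$, where $d_1,\dots,d_M$ are independent and uniform.

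An \emph{$N$-permutation} is a map $[MN]\to[M]$ that takes each value $N$ times. Its fibres form its \emph{partitioning}. The true $N$-permutation $\pi$ is uniform and independent of the data. Given both, the reads $Y_r\sim P_{c_{\pi(r)}}$, $r\in[MN]$, are independent. A decoder knows $\cA$, $L$, $N$, $p$ and the reads. Let $\Ps$ be the largest probability with which a decoder outputs $\pi$.

\begin{problem}[\cite{SBKY,Source}]\label{prob}
Given $\cA$ and $\epsilon$, determine the pairs $(L,N)$ for which $\Ps\ge1-\epsilon$.
\end{problem}

For laws $P,Q$ on a finite set, let $B(P,Q)=\sum_y\sqrt{P(y)Q(y)}$ be their Bhattacharyya coefficient. It is multiplicative over products and does not decrease when the same map is applied to both laws. Moreover,
\begin{equation}\label{eq:bhat}
\xi(P,Q)\triangleq P\{y:Q(y)\ge P(y)\}\le B(P,Q).
\end{equation}
For words or strands we abbreviate $B(P_w,P_{w'})$ to $B(w,w')$. A trace of a concatenation is a concatenation of independent traces, so
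\begin{equation}\label{eq:concat}
B(vw,v'w')\ge B(v,v')B(w,w').
\end{equation}

\begin{definition}
For $s\ge0$ and independent uniform $w,w'\in\{0,1\}^m$, let
\[
\Gamma_s=\sum_{i\ne j}B(x_i,x_j)^s,\qquad \beta_s(m)=\E\,B(w,w')^s,\qquad
\kappa_{s,m}=-\frac{\log\beta_s(m)}{m},\qquad \kappa_s=\inf_{m\ge1}\kappa_{s,m}.
\]
Sums over $i\ne j$ always run over ordered pairs.
\end{definition}

By \eqref{eq:concat} and Fekete's lemma, $\kappa_{s,m}\to\kappa_s$. The empty trace shows that $B(w,w')\ge p^m$. Hence $s\mapsto\kappa_{s,m}$ is $\log(1/p)$-Lipschitz, and the convergence is uniform on $[0,2]$. These functions are also concave and nondecreasing, and they vanish at $s=0$. Thus $\kappa_s\ge\min\{s,1\}\kappa_1$, and the following lemma shows that $\kappa_s>0$ for all $s>0$.

\begin{lemma}\label{lem:kappa}
There is an absolute constant $c_0>0$ such that, for all $p\in(0,1)$,
\begin{enumerate}
\item[(a)] $c_0q^3\le\kappa_1\le\kappa_2\le\min\{1,\ q^3/(2p\ln2)\}$;
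\item[(b)] $\kappa_1\ge-2\log\big(\sqrt p+\sqrt{q/2}\big)$;
\item[(c)] $0\le\kappa_{2,m}-\kappa_2\le2\log(m+1)/m$ for every $m\ge1$.
\end{enumerate}
\end{lemma}

Section~\ref{sec:conv} gives necessary conditions for Problem~\ref{prob}, and Section~\ref{sec:alg} gives sufficient ones. Section~\ref{sec:full} treats the full address set. The proofs of Lemmas~\ref{lem:kappa} and~\ref{lem:exp} are in the appendix.

\section{Bee Identification with Known Read Distributions}\label{sec:conv}

To prove impossibility, we give the receiver enough side information to make the task a bee identification problem. We then count the exchanges of two reads that do not lower the likelihood. The first lemma bounds the probability of one such exchange. It needs no product structure, which matters for deletions. Put $\xi^*(P,Q)=\xi(P\otimes Q,Q\otimes P)$.

\begin{lemma}\label{lem:swap}
If $B=B(P,Q)>0$, then $\xi^*(P,Q)\ge B^2/(70\ln(4/B))$.
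\end{lemma}

\begin{proof}
Let $\mu=\sqrt{PQ}/B$, and let $f=\frac12\ln(Q/P)$ on the support of $\mu$. Since $\E_\mu e^{\pm f}\le1/B$, we have $|f|\le\ln(4/B)$ with $\mu$-probability at least $1/2$. Split this range into $J\le3\ln(4/B)$ intervals of length at most $1$. For independent $y,y'\sim\mu$, the values $f(y)$ and $f(y')$ lie in the same interval with probability at least $1/(4J)$, by Cauchy--Schwarz. By symmetry, $0\le f(y)-f(y')\le1$ with probability at least $1/(8J)$. For such a pair,
\[
Q(y)P(y')\ge P(y)Q(y')=B^2\mu(y)\mu(y')e^{f(y')-f(y)}\ge B^2\mu(y)\mu(y')/e .
\]
Summing over these pairs proves the claim, because $24e<70$.
\end{proof}

The variance estimate in the next lemma follows \cite{CMK}.

\begin{lemma}\label{lem:bee}
Let $P_1,\dots,P_M$ be known laws, and let $N$ independent samples of each be shuffled by a uniform $N$-permutation $\pi$. Put $B_{ij}=B(P_i,P_j)$ and $\sigma^2=\sum_{i\ne j}B_{ij}^2$. The probability that a decoder finds $\pi$ is at most each of the following:
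\begin{enumerate}
\item[(a)] $6/m+8(N\sigma)^3/m^2$, where $m=N^2\sum_{i<j}\xi(P_i,P_j)\xi(P_j,P_i)$;
\item[(b)] $C_0(\ln M)^2/\sigma$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\pi$. For each unordered pair of samples $Y_u,Y_v$, from laws with indices $i\ne j$, let $X_{uv}$ be an indicator that depends only on these two samples and equals $1$ only if
\begin{equation}\label{eq:swap}
P_j(Y_u)P_i(Y_v)\ge P_i(Y_u)P_j(Y_v).
\end{equation}
Let $X$ be the sum of the indicators and let $m=\E X$. Each $X_{uv}$ is at most the square root of the ratio of the two sides of \eqref{eq:swap}. If a third sample $Y_w$ comes from a law with index $k\ne i$, integrating over the three samples gives $\E X_{uv}X_{uw}\le B_{jk}B_{ij}B_{ik}$. Indicators of disjoint pairs are independent. Let $R$ be the symmetric matrix $(B_{ij})$ with its diagonal set to zero, so that $\|R\|_\Fr=\sigma$. Separating the cases $j\ne k$ and $j=k$, we get
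\[
\Var X\le m+N^3\Big(\tr R^3+\sum_{i\ne j}B_{ij}^3\Big)\le m+2(N\sigma)^3 .
\]
Hence $\Pr(X<m/2)\le4/m+8(N\sigma)^3/m^2$. If $X\ge m/2$, then at least $m/2$ other $N$-permutations are at least as likely as $\pi$, so $\pi$ has posterior probability at most $2/m$. The probability that a decoder's output is correct and has posterior probability at most $2/m$ is itself at most $2/m$. The success probability is therefore at most $6/m+8(N\sigma)^3/m^2$.

For (a), let $X_{uv}$ indicate that both $P_j(Y_u)\ge P_i(Y_u)$ and $P_i(Y_v)\ge P_j(Y_v)$.

For (b), reveal the origin of $N-1$ randomly chosen samples of each law. This reduces the problem to $N=1$. Let $X_{uv}$ indicate \eqref{eq:swap}. By enlarging $C_0$ we may assume $\sigma^2\ge2$. The pairs with $B_{ij}<1/M$ contribute at most $1$ to $\sigma^2$. Applying Lemma~\ref{lem:swap} to the other pairs gives $m\ge\sigma^2/(280\ln(4M))$, and (b) follows.
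\end{proof}

Revealing the partitioning now gives a condition on $N$, and revealing the data gives a condition on $L$.

\begin{theorem}\label{thm:conv}
For all $\cA$, $L$ and $N$, we have $\Ps\le C_0n^2/\sqrt{\Gamma_{2N}}$. Moreover, for every fixed $\gamma>0$, we have $\Ps\to0$ along any sequence of instances with $\ell\to\infty$ and $\kappa_2L\le\log\Gamma_2-\gamma\ell$.
\end{theorem}

\begin{proof}
Reveal the true partitioning, and regard each part as one sample. The part with address $x_i$ has law $P_{x_i}^{\otimes N}\otimes Q$, where $Q=\E P_{d_i}^{\otimes N}$ does not depend on $i$. The parts are independent and uniformly shuffled. Lemma~\ref{lem:bee}(b) applies with $\sigma^2=\Gamma_{2N}$ and gives the first claim.

For the second claim, reveal the data instead, and let $B_{ij}=B(c_i,c_j)$. Then $\E\sigma^2=\Gamma_2\beta_2(L)\ge2^{\gamma\ell-o(\ell)}$. The matrix $G=(B_{ij})$ is a Gram matrix with unit diagonal, so
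\[
1+\sum_{j\ne i}B_{ij}^2=(G^2)_{ii}\le\|G\|\,G_{ii}\le1+\sigma\qquad\text{for every }i.
\]
Terms of $\sigma^2$ with disjoint pairs of indices are independent. Therefore
\[
\Var(\sigma^2)\le4\,\E\sum_i\Big(\sum_{j\ne i}B_{ij}^2\Big)^2\le4\,\E\sigma^3\le4(\E\sigma^4)^{3/4}=o(\E\sigma^4).
\]
It follows that $\Var(\sigma^2)=o((\E\sigma^2)^2)$. Thus $\sigma^2\ge\frac12\E\sigma^2$ with probability $1-o(1)$, and Lemma~\ref{lem:bee}(b) finishes the proof.
\end{proof}

\section{Permutation Recovery Algorithm}\label{sec:alg}

As in \cite{SBKY,Source}, we first find the partitioning and then label its parts. Lemmas~\ref{lem:part} and~\ref{lem:label} analyze the two steps, and Theorem~\ref{thm:ach} combines them. For a tuple $\bc'$ of strands, put
\[
\sigma(\bc')=\Big(\sum_{i\ne j}B(c'_i,c'_j)^2\Big)^{1/2}.
\]
Algorithm~\ref{alg} maximizes the likelihood over tuples for which this quantity is small.

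\begin{algorithm}[h]
\caption{Permutation recovery with parameter $\eta$}\label{alg}
\begin{algorithmic}[1]
\State Among all $M$-tuples $\bc'$ of strands with $\sigma(\bc')\le\eta$ and all $N$-permutations $\pi'$, find a pair that maximizes $\prod_rP_{c'_{\pi'(r)}}(Y_r)$. Keep only the partitioning of $\pi'$. Declare failure if there is no such tuple.
\State Assign distinct addresses to the $M$ parts so as to maximize the likelihood of the address traces. Return the resulting $N$-permutation.
\end{algorithmic}
\end{algorithm}

Step 1 could fail if a wrong tuple generated almost the same mixture of reads as the true one. This happens for some channels, for instance one that reveals a randomly chosen half of its input. The next lemma excludes it for deletions. The reason is that two independent reads of a strand are joined by a short path of single insertions and deletions, and every point of the path is again distributed as a read.

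\begin{lemma}\label{lem:rigid}
Let $0<\eta\le1$. Let $\bc$ and $\bc'$ be any two nonempty tuples of strands, possibly of different sizes, with $\sigma(\bc),\sigma(\bc')\le\eta$. Put $A_{ij}=B(c_i,c'_j)$. If $\|A\|\ge1-\eta$, then $\max_{i,j}A_{ij}\ge1-45\ell^2\sqrt\eta/p$.
\end{lemma}

\begin{proof}
We first construct two close mixtures. Since $A$ is nonnegative, there are nonnegative unit vectors $\alpha,\alpha'$ with $\alpha^{\mathsf T}A\alpha'\ge1-\eta$. Let $u=\sum_i\alpha_i\sqrt{P_{c_i}}$ and $\mu=\sum_i\alpha_i^2P_{c_i}$, and define $u',\mu'$ in the same way. Then $u^2\ge\mu$ pointwise, and
\begin{equation}\label{eq:cross}
\|u^2-\mu\|_1=\sum_{i\ne k}\alpha_i\alpha_kB(c_i,c_k)\le\eta .
\end{equation}
Hence $\|u\|^2,\|u'\|^2\le1+\eta$ and $\|u-u'\|^2\le4\eta$. It follows that
\[
\|\mu-\mu'\|_1\le2\eta+\|u-u'\|\,\|u+u'\|\le8\sqrt\eta .
\]
Let $I$ have law $(\alpha_i^2)$ and let $Y$ be a read of $c_I$. Define $(J,Y')$ in the same way from $\alpha'$ and $\bc'$. We can couple the two pairs so that $\Pr(Y\ne Y')\le4\sqrt\eta$.

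Next we show that $J$ almost determines $I$. For every possible read $y$, let $\phi(y)$ be an index $i$ that maximizes $\alpha_i^2P_{c_i}(y)$. The smaller of two numbers is at most their geometric mean, so \eqref{eq:cross} gives $\Pr(\phi(Y)\ne I)\le\eta$. Call $y$ \emph{stable} if no deletion of one symbol from $y$ changes the value of $\phi$.

Let $S\subseteq[\ell]$ be the set of positions of $c_I$ retained in $Y$. Call a set of positions \emph{bad} if $\phi$ does not take the value $I$ on the corresponding read of $c_I$. If $Y$ is unstable, then either $S$ is bad or $S\setminus\{t\}$ is bad for some $t\in S$. Adding a position to a set multiplies its probability by $q/p$. So $Y$ is unstable with probability at most $(1+\ell q/p)\eta\le\ell\eta/p$. By the coupling, $Y'$ is unstable with probability at most $5\ell\sqrt\eta/p$.

Let $Y''$ be a second read of $c'_J$, independent of $Y'$ given $J$. Replace the $\ell$ deletion decisions of $Y'$ by those of $Y''$, one at a time. This gives $\ell+1$ reads, each with law $\mu'$. Consecutive reads are equal or differ by one deletion. If all of them are stable, then $\phi(Y')=\phi(Y'')$. Thus
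\[
\Pr(\phi(Y')\ne\phi(Y''))\le10\ell^2\sqrt\eta/p .
\]
Let $f(j)$ be a most likely value of $\phi(Y')$ given $J=j$. The collision probability of a law is at most its largest mass, so the same bound holds for $\Pr(\phi(Y')\ne f(J))$. Therefore
\[
\Pr(I\ne f(J))\le\eta+4\sqrt\eta+10\ell^2\sqrt\eta/p\le\theta\triangleq15\ell^2\sqrt\eta/p .
\]
By symmetry, there is a map $g$ with $\Pr(J\ne g(I))\le\theta$.

The set $\mathcal M=\{(i,j):f(j)=i,\ g(i)=j\}$ is a matching. With probability at least $1-3\theta$, we have $(I,J)\in\mathcal M$ and $Y=Y'$. Hence
\[
1-3\theta\le\sum_{(i,j)\in\mathcal M}\sum_y\min\{\alpha_i^2P_{c_i}(y),\,(\alpha'_j)^2P_{c'_j}(y)\}
\le\sum_{(i,j)\in\mathcal M}\alpha_i\alpha'_jA_{ij}\le\max_{i,j}A_{ij}.\qedhere
\]
\end{proof}

We also need to sum over all ways of moving reads between parts. Call a square matrix $(k_{ij})$ of nonnegative integers \emph{balanced} if, for each $i$, its $i$-th row and $i$-th column have the same sum $k_i$. For a nonnegative square matrix $X$, let
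\[
Z(X)=\sum_{(k_{ij})\ne0\text{ balanced}}\ \prod_ik_i!\ \prod_{i,j}\frac{X_{ij}^{k_{ij}}}{k_{ij}!}.
\]

\begin{lemma}\label{lem:mac}
If $\|X\|<1$, then
\[
1+Z(X)\le\exp\Big(\tr X+\frac{\|X\|_\Fr^2}{2(1-\|X\|)}\Big).
\]
In particular, $Z(X)\le2\|X\|_\Fr^2$ if $X$ has zero diagonal and $\|X\|_\Fr\le1/2$.
\end{lemma}

\begin{proof}
MacMahon's master theorem \cite{Mac} states that $\prod_iz_i^{k_i}$ has the same coefficient in $\prod_i(\sum_jX_{ij}z_j)^{k_i}$ as in $1/\det(I-\mathrm{diag}(z)X)$. Summing over all $(k_i)$ gives
\[
1+Z(X)=\frac1{\det(I-X)}=\exp\sum_{m\ge1}\frac{\tr X^m}m ,
\]
where the series converge because $\|X\|<1$. For $m\ge2$ we have $\tr X^m\le\|X\|_\Fr^2\|X\|^{m-2}$, which gives the first claim. The second follows from $e^t-1\le2t$ on $[0,1]$.
\end{proof}

The reads need not determine the data exactly, so we allow a list of candidates for each strand.

\begin{definition}\label{def:list}
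Fix $\tau\in(0,1/8]$ and put $\eta=(p\tau/(45\ell^2))^2$. For a strand $c$, let $\cN(c)$ be the set of strands $c'$ with $B(c,c')\ge1-\tau$, and let $\Lambda=\max_c|\cN(c)|$. For the stored strands, let
\[
\bar B_{ij}=\max\{B(c,c'):c\in\cN(c_i),\ c'\in\cN(c_j)\},\qquad\bar\sigma^2=\sum_{i\ne j}\bar B_{ij}^2 .
\]
\end{definition}

Since $\|\sqrt P-\sqrt Q\|^2=2-2B(P,Q)$, the triangle inequality gives
\begin{equation}\label{eq:tri}
B(P,Q),\,B(P,Q')\ge1-\tau\quad\Longrightarrow\quad B(Q,Q')\ge1-4\tau\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:part}
Fix the data. Suppose that $N\ge30\ell/\eta^2$ and $\epsilon_0\triangleq N\Lambda\bar\sigma\le\eta/4$. Then Step 1 finds the true partitioning with probability at least $1-2\epsilon_0^2-e^{-\ell}$.
\end{lemma}

\begin{proof}
Condition on $\pi$. Since $\bar\sigma\le\eta<1/2$, the sets $\cN(c_i)$ are disjoint, and every tuple in $\prod_i\cN(c_i)$ is allowed in Step 1. Let $(\bc',\pi')$ be a maximizer. Its likelihood is positive, because the true pair is allowed.

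Call a strand \emph{far} if it lies in no $\cN(c_i)$. By \eqref{eq:tri}, each $\cN(c_i)$ contains at most one entry of $\bc'$. We can therefore renumber $\bc'$ and $\pi'$ together so that, for some $F\subseteq[M]$, the strand $c'_j$ is far for $j\in F$ and lies in $\cN(c_j)$ for $j\notin F$. Let $K$ be the set of $j\notin F$ whose fibres under $\pi$ and $\pi'$ differ. If the partitioning is wrong, then $\pi'\ne\pi$.

Replace $c'_j$ by $c_j$ for $j\in F\cup K$, and replace $\pi'$ by $\pi$. The new pair is allowed, so its likelihood is no larger. Cancelling the factors of the unchanged parts gives
\begin{equation}\label{eq:event}
\prod_{r:\,\pi(r)\in F\cup K}P_{c'_{\pi'(r)}}(Y_r)\ \ge\prod_{r:\,\pi(r)\in F\cup K}P_{c_{\pi(r)}}(Y_r).
\end{equation}
For fixed $F$, $\pi'$ and $(c'_j)_{j\in F\cup K}$, inequality \eqref{eq:bhat} bounds the probability of \eqref{eq:event} by the product of $B(c_{\pi(r)},c'_{\pi'(r)})$ over the same reads.

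Now fix $F$, with $f=|F|$, and a tuple $(c'_j)_{j\in F}$ of far strands with $\sigma((c'_j)_{j\in F})\le\eta$. We sum this bound over $\pi'\ne\pi$ and $(c'_j)_{j\in K}$. Let $k_{ij}$ count the reads with $\pi(r)=i$ and $\pi'(r)=j$, except that we set $k_{jj}=0$ for $j\notin F$. The omitted reads contribute factors at most $1$. The matrix $(k_{ij})$ is nonzero and balanced, with $k_j=N$ for $j\in F$ and $k_j\ge1$ for $j\in K$. The number of $\pi'$ that give this matrix is
\[
\prod_i\binom N{k_i}\frac{k_i!}{\prod_jk_{ij}!}\ \le\ \prod_{j\notin F}N^{k_j}\cdot\frac{\prod_ik_i!}{\prod_{i,j}k_{ij}!}.
\]
The number of choices of $(c'_j)_{j\in K}$ is at most $\prod_{j\notin F}\Lambda^{k_j}$. So the sum is at most $(1+\eta/2)^{-Nf}Z(X)$, where
\[
X_{ij}=\begin{cases}(1+\eta/2)\,B(c_i,c'_j),&j\in F,\\ N\Lambda\bar B_{ij},&j\notin F,\ i\ne j,\\ 0,&j\notin F,\ i=j.\end{cases}
\]
The columns outside $F$ together have Frobenius norm at most $\epsilon_0$. If $F$ is empty, Lemma~\ref{lem:mac} bounds the sum by $2\epsilon_0^2$.

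Suppose that $f\ge1$. All entries of the matrix $(B(c_i,c'_j))_{i\in[M],\,j\in F}$ are less than $1-\tau$. By Lemma~\ref{lem:rigid} and the choice of $\eta$, its spectral norm is less than $1-\eta$. Hence
\[
\|X\|\le(1+\eta/2)(1-\eta)+\eta/4\le1-\eta/4 .
\]
In particular, each column of $X$ has norm at most $1$. So $\tr X\le f$ and $\|X\|_\Fr^2\le f+\epsilon_0^2\le2f$. By Lemma~\ref{lem:mac}, the sum is at most
\[
\exp(-N\eta f/3+5f/\eta)\le e^{-5\ell f}.
\]
There are at most $(M2^\ell)^f\le4^{\ell f}$ choices of $F$ and $(c'_j)_{j\in F}$. Finally, $\sum_{f\ge1}(4e^{-5})^{\ell f}\le e^{-\ell}$.
\end{proof}

The labelling step is simpler.

\begin{lemma}\label{lem:label}
Applied to the true partitioning, Step 2 errs with probability at most $4\Gamma_{2N}$.
\end{lemma}

\begin{proof}
We may assume $\Gamma_{2N}\le1/4$. Let $X_{ij}=B(x_i,x_j)^N$ for $i\ne j$, and $X_{ii}=0$. By \eqref{eq:bhat}, the error probability is at most $\sum_{\rho\ne\mathrm{id}}\prod_{i:\rho(i)\ne i}X_{i\rho(i)}$, where $\rho$ runs over permutations of $[M]$. These products are distinct terms of $Z(X)$, and $Z(X)\le2\Gamma_{2N}$ by Lemma~\ref{lem:mac}.
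\end{proof}

It remains to bound the lists. We use the following result of Chen, De, Lee, Servedio and Sinha \cite[Theorem 2]{CDLSS}. For $1\le k\le m$, the multiset of contiguous length-$k$ subwords of any $m$-bit word can be found, with probability at least $0.9$, from $(m(2/q)^k)^{O(1/q)}$ independent traces.

\begin{lemma}\label{lem:list}
For every $a\ge1$ there is $C_1=C_1(p,a)>0$ such that the following holds for all large $\ell$. For every $m\le\ell$ and $w\in\{0,1\}^m$, at most $2^{2\ell/a}$ words $w'\in\{0,1\}^m$ satisfy $B(w,w')\ge1-\ell^{-C_1}$.
\end{lemma}

\begin{proof}
Let $k=\lceil a\log\ell\rceil$. If $m<k$, there are at most $\ell^a$ words in all. Otherwise the quoted result applies with $T=\ell^{O(1)}$ traces. If $w$ and $w'$ have different multisets of subwords, then $P_w^{\otimes T}$ and $P_{w'}^{\otimes T}$ have total variation distance at least $0.8$. This distance is at most $\sqrt{1-B(w,w')^{2T}}$. So $B(w,w')^T\le0.6$, and $B(w,w')\le1-0.4/T$. Choose $C_1$ so that $\ell^{-C_1}<0.4/T$. Then every $w'$ in the statement has the same length-$k$ subwords as $w$. It is determined by $\lceil m/k\rceil$ of them, at fixed positions. So there are at most $\ell^{\ell/k+1}\le\ell\,2^{\ell/a}$ such words.
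\end{proof}

\begin{theorem}\label{thm:ach}
For every $p\in(0,1)$ and $\gamma>0$ there is a constant $C$ with the following property. If $\ell\ge C$ and $N\ge\ell^C$, then for every address set $\cA$ and every $s\in(0,2]$,
\[
1-\Ps\ \le\ 2^{\gamma\ell}\,N^s\,\Gamma_s\,2^{-\kappa_sL}+4\Gamma_{2N}+e^{-\ell}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:list} with $a=\max\{1,17/\gamma\}$, and put $\tau=\ell^{-C_1}$ and $\Lambda_0=2^{2\ell/a}$. Run Algorithm~\ref{alg} with $\eta$ as in Definition~\ref{def:list}. For large $C$ we have $\tau\le1/8$ and $N\ge30\ell/\eta^2$.

For an address $x$, let $\cN(x)$ be the set of $x'\in\cA$ with $B(x,x')\ge1-\tau$. Define $\cN(d)\subseteq\{0,1\}^L$ for a data word $d$ in the same way. These relations are symmetric, and the sets have size at most $\Lambda_0$. Also $\cN((x,d))\subseteq\cN(x)\times\cN(d)$, so $\Lambda\le\Lambda_0^2$.

Let $b_{ij}$ be the maximum of $B(x,x')^s$ over $x\in\cN(x_i)$ and $x'\in\cN(x_j)$. If these two sets meet, then $b_{ij}=1\le4B(x_i,x_j)^s$ by \eqref{eq:tri}. Otherwise the maximum is attained at two distinct addresses, and each such pair serves at most $\Lambda_0^2$ pairs $(i,j)$. Thus $\sum_{i\ne j}b_{ij}\le5\Lambda_0^2\Gamma_s$.

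A fixed data word lies in $\cN(d_i)$ with probability at most $\Lambda_02^{-L}$. Using $s\le2$ and the independence of the data, we obtain
\[
\E\bar\sigma^s\le\sum_{i\ne j}\E\bar B_{ij}^s
\le\sum_{i\ne j}b_{ij}\,\E\sum_{d\in\cN(d_i)}\sum_{d'\in\cN(d_j)}B(d,d')^s
\le5\Lambda_0^4\,\Gamma_s\,\beta_s(L).
\]
By Lemma~\ref{lem:part}, given the data, Step 1 errs with probability at most $(4N\Lambda\bar\sigma/\eta)^s+e^{-\ell}$. This bound also holds when $N\Lambda\bar\sigma>\eta/4$, since it then exceeds $1$. As $\beta_s(L)\le2^{-\kappa_sL}$, its expectation is at most
\[
80\,\eta^{-2}\Lambda_0^8\,N^s\,\Gamma_s\,2^{-\kappa_sL}+e^{-\ell}.
\]
For large $\ell$ we have $80\eta^{-2}\Lambda_0^8\le2^{17\ell/a}\le2^{\gamma\ell}$. Adding the bound of Lemma~\ref{lem:label} completes the proof.
\end{proof}

Taking $s=2$ and a small $\gamma$ in Theorem~\ref{thm:ach}, and comparing with Theorem~\ref{thm:conv}, gives the threshold on $L$ for arbitrary address sets.

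\begin{corollary}\label{cor:general}
Let $n\to\infty$ with $L=O(n)$, $N=n^{\omega(1)}$, $\log N=o(n)$ and $\Gamma_{2N}\to0$. Fix $\epsilon>0$. Then $\Ps\to1$ if $L\ge(\log\Gamma_2)/\kappa_2+\epsilon n$, and $\Ps\to0$ if $L\le(\log\Gamma_2)/\kappa_2-\epsilon n$.
\end{corollary}

\section{Recovery Region for the Full Address Set}\label{sec:full}

In this section, $n\to\infty$ and
\begin{equation}\label{eq:regime}
\cA=\{0,1\}^n,\qquad L/n\to\Delta\in(0,\infty),\qquad(\log N)/n\to\nu\in[0,\infty).
\end{equation}
The minimum in \eqref{eq:star} is attained, because $\kappa_s$ is continuous, positive for $s>0$, and zero at $s=0$. By monotonicity, $\Delta^*(p,0)=2/\kappa_2-1$. When $\nu>0$, there are so many reads to identify that Theorem~\ref{thm:conv} is no longer tight. The next lemma supplies the matching converse.

\begin{lemma}\label{lem:exp}
Under \eqref{eq:regime}, if $\Delta<\Delta^*(p,\nu)$, then $\Ps\to0$. This holds even if the decoder is given the data.
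\end{lemma}

\begin{theorem}\label{thm:full}
Fix $p\in(0,1)$ and assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $\Delta>\Delta^*(p,\nu)$, $\Gamma_{2N}\to0$ and $N=n^{\omega(1)}$, then $\Ps\to1$.
\item[(b)] If $\Delta<\Delta^*(p,\nu)$ or $\Gamma_{2N}/n^4\to\infty$, then $\Ps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $s\in(0,2]$ with $(1+\Delta)\kappa_s>2+s\nu$. We have $\Gamma_s\le4^n\beta_s(n)\le2^{(2-\kappa_s)n}$. So the first term in Theorem~\ref{thm:ach} is at most $2^{\gamma\ell+(2+s\nu-(1+\Delta)\kappa_s)n+o(n)}$, which tends to $0$ for small $\gamma$. Part (b) follows from Lemma~\ref{lem:exp} and Theorem~\ref{thm:conv}.
\end{proof}

We now express the conditions on $\Gamma_{2N}$ in terms of $N$. Distinct addresses have $0<B<1$, so there is a unique real number $N^*=N^*(n)$ with $\Gamma_{2N^*}=1$. Let $T_n$ be the least number of traces from which every $n$-bit word can be reconstructed with probability at least $2/3$. For every fixed $p\in(0,1)$,
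\begin{equation}\label{eq:trace}
n^{\Omega(\log\log n)}\le T_n\le\exp\big((\log n)^{O(1)}\big).
\end{equation}
The lower bound is the main result of the preprint \cite{OAI}. The upper bound is due to Burudgunte, Valiant and Wang \cite[Theorem 43]{BVW}.

\begin{proposition}\label{prop:reads}
Let $\cA=\{0,1\}^n$.
\begin{enumerate}
\item[(a)] $\Omega(T_n/n)\le N^*\le O(nT_n)$.
\item[(b)] If $N/N^*\to\infty$, then $\Gamma_{2N}\to0$. If $N\le T_{\lceil n/2\rceil}/n$, then $\Gamma_{2N}/n^4\to\infty$.
\item[(c)] There is a set of $n$ of natural density one along which the following holds for every fixed $\epsilon\in(0,1)$. If $N\ge(1+\epsilon)N^*$, then $\Gamma_{2N}\to0$. If $N\le(1-\epsilon)N^*$, then $\Gamma_{2N}/n^4\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h_n$ be the minimum of $-\ln B(x,x')$ over distinct $n$-bit words. Prepend a common $k$-bit prefix to an extremal pair of length $n-k$. By \eqref{eq:concat}, $h_n$ is nonincreasing, and
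\begin{equation}\label{eq:pad}
2^{k+1}e^{-th_{n-k}}\le\Gamma_t\le4^ne^{-th_n}\qquad(0\le k<n,\ t>0).
\end{equation}

(a) By \eqref{eq:bhat}, maximum-likelihood reconstruction from $T$ traces errs with probability at most $2^ne^{-Th_n}$. As $h_n\le h_1$, this gives $T_n=O(n/h_n)$. Conversely, the laws of $T_n$ traces of an extremal pair have total variation distance at least $1/3$. So $1-e^{-2T_nh_n}\ge1/9$, and $T_n=\Omega(1/h_n)$. By \eqref{eq:pad} with $k=0$, we have $\frac12\ln2\le N^*h_n\le n\ln2$. These bounds give (a).

(b) Each term of $\Gamma_{2N^*}=1$ occurs twice and so is at most $1/2$. Hence $\Gamma_{2tN^*}\le2^{1-t}$ for $t\ge1$. If $N\le T_{\lceil n/2\rceil}/n$, then $Nh_{\lceil n/2\rceil}=O(1)$, and \eqref{eq:pad} gives $\Gamma_{2N}=\Omega(2^{n/2})$.

(c) Let $m$ be a power of two and let $k=\lceil\sqrt m\rceil$. By telescoping and the upper bound in \eqref{eq:trace},
\[
\sum_{m<n\le2m}\ln\frac{h_{n-k}}{h_n}\le k\ln\frac{h_1}{h_{2m}}=o(m).
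\]
The terms are nonnegative, so $h_{n-k}\le2h_n$ for all but $o(m)$ of these $n$. The values of $n$ with this property, over all $m$, form a set of density one. For such $n$, \eqref{eq:pad} gives $1\ge2^ke^{-4N^*h_n}$. Thus each term of $\Gamma_{2N^*}$ is at most $2^{-k/2}$. It follows that $\Gamma_{2(1+\epsilon)N^*}\le2^{-\epsilon k/2}$ and $\Gamma_{2(1-\epsilon)N^*}\ge2^{\epsilon k/2}$. Since $k\ge\sqrt{n/2}$, this proves (c).
\end{proof}

If $\Gamma_{2N}\to0$, then $N\ge N^*$ for large $n$. By Proposition~\ref{prop:reads}(a) and \eqref{eq:trace}, the hypothesis $N=n^{\omega(1)}$ in Theorem~\ref{thm:full}(a) is then automatic. Theorem~\ref{thm:full} therefore takes the following form.

\begin{corollary}\label{cor:full}
Fix $p,\epsilon\in(0,1)$ and assume \eqref{eq:regime}. Along a set of $n$ of density one,
\[
\Ps\to\begin{cases}1&\text{if }\Delta>\Delta^*(p,\nu)\text{ and }N\ge(1+\epsilon)N^*,\\
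0&\text{if }\Delta<\Delta^*(p,\nu)\text{ or }N\le(1-\epsilon)N^*.\end{cases}
\]
Along all $n$, the same holds with the two conditions on $N$ replaced by $N\ge\exp((\log n)^{C})$ and $N\le n^{c\log\log n}$, respectively, where $c,C>0$ depend only on $p$.
\end{corollary}

Finally, we compare these results with \cite{Source}. The bound there satisfies
\[
L_{\mathsf{Th}}\ge2n\,(\gamma_2+2+2\sqrt{\ln2})^2/\psi^2,\qquad\psi=q(2-\gamma_2)-1,
\]
where $\gamma_2\ge0.788$ is the binary Chv\'atal--Sankoff constant. Its proof needs $\psi>0$, which forces $p<0.175$. Since $\psi\le0.212$, we get $L_{\mathsf{Th}}>880n$. In contrast, Lemma~\ref{lem:kappa} shows that $\Delta^*(p,0)$ is finite for all $p<1$, tends to $1$ as $p\to0$, is less than $2.17$ at $p=0.01$, and is $\Theta(q^{-3})$ as $p\to1$. By Lemma~\ref{lem:kappa}(c), it can in principle be computed to any precision.

The definition of $N_{\mathsf{Th}}$ in \cite{Source} requires, in particular, that the probability that all $N$ traces of $0^n$ are subsequences of $0^{n-1}1$ is at most $1/2$. This probability is $(1-q^n)^N\ge1-Nq^n$. Hence $N_{\mathsf{Th}}\ge q^{-n}/2$ for the full address set, whereas $N^*$ is at most quasipolynomial.

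\appendix

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Throughout, $w$ and $w'$ are independent uniform words of length $m$. Expanding the definitions gives
\[
\beta_1(m)=\sum_z\Big(\E\sqrt{P_w(z)}\Big)^2,\qquad
\beta_2(m)=\sum_{z,z'}\Big(\E\sqrt{P_w(z)P_w(z')}\Big)^2 .
\]

\emph{Part (b).} This is a cutoff-rate bound of the kind in \cite{Gal61}. If $z$ has length $k$, then $P_w(z)$ is $q^kp^{m-k}$ times the number of embeddings of $z$ in $w$. This number has mean $\binom mk2^{-k}$ and is at least its own square root. Hence
\[
\beta_1(m)\le\sum_k\binom mk^2(q/2)^kp^{m-k}\le\big(\sqrt{q/2}+\sqrt p\big)^{2m}.
\]

\emph{Part (c).} Split a word of length $km$ into $k$ blocks of length $m$. The probability of a trace $z$ is a sum of products of block probabilities, over at most $(m+1)^k$ ways to cut $z$. In the formula for $\beta_2(km)$, bound the square root of a sum by the sum of the square roots. Then apply Cauchy--Schwarz over the pairs of cuts. The blocks are independent, so $\beta_2(km)\le(m+1)^{2k}\beta_2(m)^k$. Now let $k\to\infty$.

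\emph{Upper bounds in (a).} The event $w=w'$ gives $\beta_2(m)\ge2^{-m}$. Let $\bar P=\E P_w$, and let $I_m$ be the mutual information, in bits, between $w$ and its trace. By Cauchy--Schwarz and Jensen's inequality,
\[
\beta_2(m)^{1/4}\ge\beta_1(m)^{1/2}\ge\sum_z\sqrt{\bar P(z)}\ \E\sqrt{P_w(z)}\ge2^{-I_m/2}.
\]
By \cite[Theorem 1(a)]{Sun}, $\lim I_m/m\le q^3/(4p\ln2)$. This gives the bound on $\kappa_2$.

\emph{Lower bound in (a).} We construct a test of whether $z$ is a trace of $w$. It correlates sums over short windows, as do the tests in \cite{HPPZ,JP}, and it rounds starting positions to a grid, as in \cite{Sun}. Write bits as $\pm1$. Let $g=\lceil10^3/q\rceil$, let $k$ be the least odd integer with $k\ge10^6/q^2$, and put $H=qk$, $h=\lfloor H/4\rfloor$ and $\vartheta=gh/\sqrt{8k}$. Since $h\ge H/5$,
\begin{equation}\label{eq:par}
gH/h^2\le1/20,\qquad\vartheta^2/(gh)\ge25 .
\end{equation}
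Take $m=Ggk$. Divide $w$ into $G$ blocks, and each block into $g$ cells of $k$ bits. Let $a_{ij}$ be the majority sign of cell $j$ of block $i$. For an integer $t$, define the disjoint windows
\[
W_j(t)=t+\lceil(j-1)H\rceil+\{h+1,\dots,2h\},\qquad j\in[g].
\]
Block $i$ \emph{matches at $t$} if these windows consist of positions of $z$ and $\sum_ja_{ij}\sum_{r\in W_j(t)}z_r\ge\vartheta$. A \emph{route} is a sequence $t_1=0,t_2,\dots,t_G$ of multiples of $h$ such that
\[
\sum_{i<G}\big|(t_{i+1}-t_i)/h-\lfloor gH/h\rfloor\big|\le3G .
\]
There are at most $2^G\binom{4G}G\le32^G$ routes. The test accepts if, for some route, there is a set of at least $G/2$ blocks $i$ that match at $t_i$ and whose windows are all pairwise disjoint.

Suppose that $z$ is a trace of $w'$. Given $w$ and the length of $z$, the symbols of $z$ are independent uniform signs. Fix a route and a set of blocks with disjoint windows. The matches are then independent. By Hoeffding's inequality and \eqref{eq:par}, each has probability at most $e^{-25/2}$. So the test accepts with probability at most $(64e^{-25/4})^G\le0.8^G$.

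Suppose instead that $z$ is a trace of $w$. Let $v_i$ be the number of bits retained before block $i$, and put $t_i=h\lceil v_i/h\rceil$. The variables $U_i=v_{i+1}-v_i-gH$ are independent centered binomials, and $\E e^{\pm U_i/h}\le e^{gH/h^2}\le e^{1/20}$. Therefore
\[
\Pr\Big(\sum_{i<G}|U_i|>Gh\Big)\le(2e^{-19/20})^G\le0.8^G .
\]
Outside this event $(t_i)$ is a route, because the $i$-th term in the definition of a route is at most $|U_i|/h+2$.

Condition on the bits and deletions before block $i$. Let $S_j$ be the number of bits retained from its first $j$ cells. By Kolmogorov's inequality and \eqref{eq:par}, with probability at least $19/20$ we have $|S_j-jH|\le h$ for all $j\le g$. In that case, since $0\le t_i-v_i\le h-1$ and $H\ge4h$,
\[
W_j(t_i)\subseteq\{v_i+S_{j-1}+1,\dots,v_i+S_j\}\qquad\text{for every }j .
\]
Given such a deletion pattern, window $j$ consists of $h$ specified bits of cell $j$. The $g$ terms of the score are then independent, and each has variance at most $h$. By Khintchine's inequality, a sum of $k$ uniform signs has mean absolute value at least $\sqrt{k/2}$. So each term has mean at least $h/\sqrt{2k}$, and the score has mean at least $2\vartheta$. By Chebyshev's inequality, the score is below $\vartheta$ with probability at most $1/25$.

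Thus, given the past, block $i$ matches at $t_i$ with windows inside its own trace with probability at least $0.9$. The windows of such blocks are disjoint, and the number of such blocks stochastically dominates $\mathrm{Bin}(G,0.9)$. It is less than $G/2$ with probability at most $e^{-0.32G}\le0.8^G$. So the test rejects with probability at most $2\cdot0.8^G$.

Finally, $\beta_1(m)$ is the Bhattacharyya coefficient of the laws of $(w,w',z)$ in the two cases. Applying Cauchy--Schwarz on the acceptance set and on its complement gives $\beta_1(Ggk)\le3\cdot0.8^{G/2}$. Since $gk\le2\cdot10^9q^{-3}$, letting $G\to\infty$ gives $\kappa_1\ge c_0q^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $\lambda=1+\Delta$. By hypothesis, $\lambda\kappa_s<2+s\nu$ for all $s\in[0,2]$. By compactness and uniform convergence, we can fix $b$ such that $\lambda\kappa_{s,b}<2+s\nu$ on $[0,2]$.

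We first choose the type of the pairs of strands that will cause errors. For a law $\mu$ on pairs of $b$-bit words, with entropy $H(\mu)$, let
\[
\delta(\mu)=2-\frac{H(\mu)}b,\qquad\theta(\mu)=-\frac{\E_\mu\log B}b,\qquad
\omega(\mu)=2\nu+2-\lambda\delta(\mu)-2\lambda\theta(\mu).
\]
Let $\mu_s$ be the law proportional to $B(\cdot,\cdot)^s$. Then $\delta(\mu_s)+s\theta(\mu_s)=\kappa_{s,b}$ and $\delta(\mu_0)=0$. If $\lambda\delta(\mu_2)\le2$, take $s=2$. Otherwise, take $s\in(0,2)$ with $\lambda\delta(\mu_s)=2$. In both cases,
\[
\omega_0\triangleq\omega(\mu_s)=\frac2s\,(2+s\nu-\lambda\kappa_{s,b})>0 .
\]
The function $\delta$ is convex and vanishes at the uniform law. Mix $\mu_s$ with a small amount of the uniform law, and then take a rational approximation. This gives a symmetric rational law $\mu$ of full support with $\lambda\delta(\mu)<2$ and $\omega(\mu)\ge0.9\,\omega_0$. Let $g$ be a common denominator of its masses.

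Cut each address into $m_1=g\lfloor n/(bg)\rfloor$ blocks of length $b$ and a remainder of length $O(1)$. Cut each data word in the same way, into $m_2=g\lfloor L/(bg)\rfloor$ blocks and a remainder. Give the decoder the data and, in every read, the boundaries between the traces of these pieces. Side information of this kind is standard for the deletion channel \cite{FD}. Let $P_1,\dots,P_M$ be the resulting read laws, with $B_{ij}$ and $\sigma$ as in Lemma~\ref{lem:bee}. Each $B_{ij}$ is a product over the pieces. Since $s\le2$,
\[
\E(N\sigma)^s\le N^s4^n\beta_s(b)^{m_1+m_2}=2^{s\omega_0n/2+o(n)}.
\]
By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:sigup}
N\sigma\le2^{\omega_0n/2+o(n)}.
\end{equation}

Call two addresses \emph{adjacent} if their remainders are all zero and their pairs of corresponding blocks have empirical law $\mu$. Define adjacency of data words in the same way. Adjacency is symmetric, and adjacent words are distinct. Call two strands \emph{linked} if their addresses are adjacent and their data words are adjacent. Let $W$ be the number of unordered linked pairs.

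Let $V$ be the number of addresses that have a neighbour. They differ only by permutations of blocks, so they all have the same number $a$ of neighbours. The same regularity holds for data words. Let $\rho_1$ be the probability that a uniform data word has a neighbour, and let $\rho_2\le\rho_1^2$ be the probability that two independent ones are adjacent. Counting sequences of a given type, we get
\[
\E W=Va\rho_2/2=2^{(2-\lambda\delta(\mu))n+o(n)}\to\infty .
\]
Two pairs of adjacent addresses that share one address are both linked with probability $\rho_2^2/\rho_1$. Disjoint pairs are linked independently. Hence
\[
\Var W\le\E W+Va^2\rho_2^2/\rho_1=\E W+4(\E W)^2/(V\rho_1).
\]
Since $(V\rho_1)^2\ge\E W\to\infty$, we have $W\ge\frac12\E W$ with probability $1-o(1)$.

Consider a linked pair $i,j$. As $\mu$ is symmetric, we can reorder the pieces so that $P_i=P\otimes Q\otimes R$ and $P_j=Q\otimes P\otimes R$, where $R$ covers the pieces on which the strands agree. Then $B(P,Q)^2=B_{ij}=2^{-\lambda\theta(\mu)n+o(n)}$. By Lemma~\ref{lem:swap},
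\[
\xi(P_i,P_j)=\xi^*(P,Q)\ge2^{-\lambda\theta(\mu)n-o(n)},
\]
and the same bound holds for $\xi(P_j,P_i)$. So, with probability $1-o(1)$, the quantity $m$ of Lemma~\ref{lem:bee}(a) satisfies
\[
m\ge N^2W\,2^{-2\lambda\theta(\mu)n-o(n)}\ge2^{\omega(\mu)n-o(n)}\ge2^{0.9\,\omega_0n-o(n)}.
\]
When this and \eqref{eq:sigup} both hold, Lemma~\ref{lem:bee}(a) bounds the conditional success probability by $2^{-0.3\,\omega_0n+o(n)}$. Hence $\Ps\to0$.
\end{proof}

\end{document}
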